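# Exit versus escape in structurally stable systems with small additive noise: the factor two is a sharp lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy trajectory that leaves a basin of attraction can fall back into it. The mean time to reach another attractor (escape) is therefore longer than the mean time to reach the basin boundary (exit). The classical ratio at a smooth separatrix is two, while simulations of bursting neuronal networks gave larger values. We determine which ratios are possible in the small-noise limit. We consider a point attractor of a smooth dissipative system, autonomous or periodically forced, that satisfies Axiom A and strong transversality and is driven by nondegenerate additive noise.

1. In every dimension, and whatever the geometry of the basin boundary, the lower limit of the ratio is at least two. Every value in $[2,\infty]$ is the limit for some forced planar system.
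2. Suppose that the period map is structurally stable, and that the optimal exit path is unique and approaches a set with one unstable direction. Then the inverse ratio is asymptotically a Laplace transform of the trace of the basins on one unstable curve.
3. If the boundary is carried by a single chaotic saddle of that map, with one unstable direction, the ratio stays bounded and strictly above two.

## Keywords

Stochastic dynamical systems, exit problem, transmission probability, structural stability, shadowing, fractal basin boundary.

## AMS classification

60H10, 60F10, 60G15, 37D20, 37C50.

## 1 Introduction

A small noise eventually drives a trajectory out of the basin of an attractor. Two times describe this event: the first arrival on the boundary of the basin, and the first arrival near another attractor. When the boundary borders another basin, large deviation theory [1] is too coarse to separate them. At a smooth separatrix, a trajectory is as likely to fall back as to go on, and the two means differ by a factor two [2]. Sharp transition times for irreversible systems were predicted in [3] and recently proved for double wells with a smooth separatrix in [4].

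Zonca and Holcman [5, 6] drew attention to the difference between these times in models of neuronal bursting, where the escape time is the interburst interval. They observed repeated returns into the basin, a geometric law for their number, and factors between two and three at the noise levels that they simulated. This raises a general question: which factors can persist as the noise tends to zero?

The symmetry behind the factor two is absent in general. Even for a structurally stable system, the boundary can have cusps, infinitely many layers or a fractal structure. Exit through a smooth unstable cycle is known to depend periodically on the logarithm of the noise [7, 8, 9]. For fractal boundaries, numerical and Hamiltonian studies indicate that optimal paths end on accessible periodic orbits [10]. To our knowledge, the two mean times have not been compared beyond smooth separatrices.

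We prove that two is nevertheless a lower bound for all smooth dissipative systems that satisfy Axiom A and strong transversality, with a point attractor and nondegenerate additive noise. No assumption is made on the optimal paths, and neither mean time is computed. The proof combines two facts. First, the noise can be removed by a change of initial point that almost preserves volume. Second, a suitable Gaussian martingale visits any set of small probability at least about twice as often as it ends there.

Section 2 gives the setting and the results. Sections 3 and 4 prove the lower bound. Section 5 computes the ratio when the period map is structurally stable and exit involves one unstable direction. Section 6 treats fractal boundaries and shows that the bound is sharp.

## 2 Modeling exit and escape for a structurally stable system

### 2.1 Noisy dynamics

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and
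$$dZ_t=b(t,Z_t)\,dt+\sigma\,dW_t. \tag{1}$$
We write $\Phi_{s,t}$ for the flow at $\sigma=0$ and $f=\Phi_{0,1}$ for the period map. We assume throughout:

**(A1)** The drift $b$ is $C^\infty$ and $1$-periodic in $t$, and $b(t,z)\cdot z\le-c|z|^2$ for large $|z|$.

**(A2)** Axiom A and strong transversality hold either for $f$ (*map case*), or for the flow of a time-independent $b$ (*flow case*).

**(A3)** The point $A$ is a linearly stable fixed point of $f$, and there is at least one other attractor.

Axiom A means that the nonwandering set $\Omega$ is hyperbolic and that closed orbits, including equilibria, are dense in it. Strong transversality means that stable and unstable manifolds always meet transversally. These are the classical conditions for structural stability. The theory on compact manifolds applies after changing $b$ far away and adding a source at infinity.

Let $B$ be the basin of $A$ for $f$, and $B'$ the union of the other basins. Let $B_t$ be the set of points whose orbit from time $t$ is attracted to $A$. Put $C_t=\mathbb R^d\setminus B_t$ and $C=C_0$.

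Fix a small closed ball $N$ about $A$, for a norm in which $f$ contracts. Fix also a compact neighborhood $N'\subset B'$ of the other attractors, with $f(N')\subset\operatorname{int}N'$. Define
$$\tau_{exit}=\inf\{t\ge0: Z_t\in C_t\},\qquad \tau_{esc}=\min\{k\in\mathbb N: Z_k\in N'\},\qquad \rho_\sigma=\frac{E_A\tau_{esc}}{E_A\tau_{exit}}.$$
A *cycle* starts in $N$ at an integer time and lasts until the next integer time in $N\cup N'$. The number of returns $\mathcal R$ counts the cycles before escape that contain an exit and end in $N$.

The letters $c,K$ denote positive constants that may change from line to line, and $\mathcal N$ is a standard normal variable.

### 2.2 Main results

**Theorem 1.** *Under (A1)–(A3),*
$$\liminf_{\sigma\to0}\rho_\sigma\ge2,\qquad \liminf_{\sigma\to0}P_A(\mathcal R\ge k)\ge2^{-k}\quad(k\ge0).$$

A controlled path solves $\dot z=b(t,z)+u$ and has action $\frac12\int|u|^2$. Let $V>0$ be the infimum of the action over paths that leave the orbit of $A$ at $t=-\infty$ and reach $C_t$ at some time $t$. An *instanton* is a path on $\mathbb R$ that leaves the orbit of $A$, has action $V$, and approaches a basic set other than $A$. Instantons exist (Section 5.1). For the next theorem we assume:

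**(A4)** We are in the map case, and each basic set approached by an instanton has one unstable direction.

Let $\gamma$ be a periodic orbit with one unstable direction, and choose a period $m$ for which its unstable multiplier is $\mu>1$. The unstable curve of $\gamma_0$ has a smooth regular parametrization $\Upsilon$ with $f^m(\Upsilon(\xi))=\Upsilon(\mu\xi)$. It is unique up to a linear change of $\xi$.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) Every instanton converges to one of finitely many periodic orbits, called gates. At a gate, $\Upsilon$ can be oriented so that the instanton arrives on the side $\xi<0$, and then $\Upsilon(\xi)\in B$ for all $\xi<0$. Every limit point of $1/\rho_\sigma$ lies between the minimum and the maximum, over gates and $r>0$, of*
$$Q_\gamma(r)=P\big(\Upsilon(r\mathcal N)\notin B\big).$$

*(ii) Suppose also that the instanton is unique up to integer time shifts, and let $\bar u$ be its control. Then $a=\lim_{k\to\infty}\mu^k\,\bar u(km)\cdot\Upsilon'(0)$ exists and is positive, and*
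$$\frac1{\rho_\sigma}=p(\sigma)+o(1),\qquad p(\sigma)=\frac12\int_0^\infty e^{-s}\,\mathbf 1\{\Upsilon(\sigma^2s/a)\notin B\}\,ds. \tag{2}$$
*Moreover $P_A(\mathcal R=k)=p(\sigma)(1-p(\sigma))^k+o(1)$ for each $k$.*

**Theorem 3.** *(i) Assume (A1)–(A3) in the map case. Suppose that only one basic set meets $\partial B$, and that it is infinite and has one unstable direction. Then*
$$2<\liminf\rho_\sigma\le\limsup\rho_\sigma<\infty.$$
*If the instanton is unique up to integer time shifts, $\rho_\sigma$ has no limit.*

*(ii) For every $r\in[2,\infty]$, some periodically forced planar system satisfies (A1)–(A4) and has $\rho_\sigma\to r$. For another such system, $\rho_\sigma$ has no limit.*

### 2.3 Phase-space analysis

We use the following classical facts.

- The set $\Omega$ is a finite union of basic sets without cycles. Every bounded complete orbit lies on the stable manifold of a point of $\Omega$ and on the unstable manifold of a point of $\Omega$ [11].
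- In the map case, basic sets have local product structure [11] and absolutely continuous stable laminations [12]. A bounded sequence with $|z_{k+1}-f(z_k)|\to0$ is asymptotic to an orbit in $\Omega$ [13].
- A basic set that is not an attractor has a neighborhood in which the points that remain for a time $T$ have volume at most $Ke^{-cT}$ [14, 15].

**Lemma 1.** *(a) Let $D$ be a ball and $\mathcal O$ a neighborhood of the attractors. Then $\{z\in D: f^nz\notin\mathcal O\}$ has volume at most $Ke^{-cn}$.*

*(b) Let $(z_k)_{k\in\mathbb Z}$ be a bounded orbit of $f$, and let $(p_k)$ be a bounded solution of $p_{k-1}=Df(z_k)^Tp_k$. In the flow case, assume also $p_k\cdot b(z_{k+1})=0$. Then $p=0$.*

*Proof.* (a) An orbit from $D$ spends a bounded time outside a small neighborhood of $\Omega$. An orbit that is not trapped near an attractor by time $n$ therefore makes a bounded number of stays near the other basic sets. Their lengths $T_i$ sum to at least $n-K$.

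For any $L$ and large $n$, some stay satisfies $T_i\ge L(T_1+\dots+T_{i-1})+c_Ln$. The points that begin such a stay have volume at most $Ke^{-cT_i}$. Pulling them back to time $0$ multiplies the volume by at most $Ke^{K(T_1+\dots+T_{i-1})}$. Take $L$ large and sum over the starting time and the length of the stay.

(b) The product $p_k\cdot v_{k+1}$ is constant along solutions of $v_{k+1}=Df(z_k)v_k$. So $p$ annihilates the vectors that are contracted forward and those that are contracted backward. By transversality these vectors, together with $b$ in the flow case, span $\mathbb R^d$. ∎

Part (b) is the easy half of a characterization due to Mañé [16].

## 3 When the chance to escape is small, the chance to exit is at least about twice as large

### 3.1 Removing the noise while preserving volume

We cut time into unit steps. In the flow case we also allow a small lag $s_k$ in the duration of step $k$. Put $\iota=1$ in the flow case and $\iota=0$ in the map case.

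Fix an initial time $t_0$ and continuous paths $w_0,\dots,w_{n-1}$ on $[0,1]$ that start at $0$. Let $f_k^\vartheta(y,s)$ be the value at time $1$ of the solution of
$$dz=(1+\iota s)\,b(t_0+t,z)\,dt+\vartheta\sigma\sqrt{1+\iota s}\,dw_k,\qquad z(0)=y.$$
Consider the noisy and the free orbits
$$y_{k+1}=f_k^1(y_k,s_k),\qquad x_{k+1}=f_k^0(x_k,s_k').$$
Suppose that the $w_k$ are independent Brownian motions, independent of the lags. By Brownian scaling, $(y_k)$ is then a solution of (1) sampled after steps of length $1+\iota s_k$.

**Lemma 2.** *For each ball $D$ there are $\varepsilon_0,c,K>0$, independent of $n$ and $t_0$, with the following property. If $\sigma\max_k\|w_k\|_\infty\le\varepsilon_0$, there is a smooth injective map $(y_0,s)\mapsto(x_0,s')$ on $D\times[-\varepsilon_0,\varepsilon_0]^n$ such that*
$$|x_j-y_j|+|s_j'-s_j|\le K\sigma\sum_ke^{-c|j-k|}\|w_k\|_\infty,\qquad |\log\operatorname{Jac}|\le K\sigma\sum_k\|w_k\|_\infty. \tag{3}$$

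The construction follows Robbin's right-inverse method [17] and least-squares shadowing [18]. The point here is the bound on the Jacobian.

*Proof.* On the space of all sequences $(y_0,\dots,y_n,s_0,\dots,s_{n-1})$, put $F_k=y_{k+1}-f_k^\vartheta(y_k,s_k)$. We work where the $y_k$ lie in a fixed large ball and where $F$ and $s$ are uniformly small. With $p_{-1}=p_n=0$,
$$(DF^Tp)_k=\big(p_{k-1}-(\partial_yf_k^\vartheta)^Tp_k,\ -\partial_sf_k^\vartheta\cdot p_k\big).$$

We claim that $\|p\|_\infty\le K\|DF^Tp\|_\infty$. Otherwise there are counterexamples with $\|p\|_\infty=1$ along which $DF^Tp$, $F$, $s$ and the noise tend uniformly to zero. Center them at an index where $|p_k|=1$ and pass to a limit. We get a nonzero bounded solution of the adjoint equation along a free orbit. If this orbit has an end, then $p$ vanishes there and hence everywhere. If it is complete, Lemma 1(b) gives $p=0$. Both cases are impossible.

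Apply the claim to $e^{-c|k-j|}p_k$, with $c$ small enough to absorb the error due to the weight. This gives
$$|p_j|\le K\max_ke^{-c|k-j|}|(DF^Tp)_k|.$$
Squaring and summing over $j$ shows that $H=DF\,DF^T$ satisfies $c\le H\le K$.

The matrix $H$ is block tridiagonal. The series $H^{-1}=K^{-1}\sum_r(I-H/K)^r$ thus shows that $H^{-1}$ decays exponentially away from the diagonal. Since $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$, the right inverse $G=DF^TH^{-1}$ of $DF$ satisfies
$$|G_{jk}|\le Ke^{-c|j-k|},\qquad |\partial_iG_{jk}|\le Ke^{-c|j-i|-c|i-k|}, \tag{4}$$
where $\partial_i$ is a derivative in $(y_i,s_i)$.

Let $e_k=\partial_\vartheta f_k^\vartheta$, which has $C^1$ norm at most $K\sigma\|w_k\|_\infty$. Follow the flow of
$$\frac{d}{d\vartheta}(y,s)=Ge \tag{5}$$
from $\vartheta=1$ to $\vartheta=0$. It keeps $F$ constant, so it maps noisy orbits injectively to free orbits. The first bound in (3) follows from (4), and for small $\varepsilon_0$ it keeps the flow in the region considered.

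By (4), the divergence of $Ge$ is at most $K\sigma\sum_k\|w_k\|_\infty$ in absolute value. For each $\vartheta$, the change of variables $(y,s)\mapsto(y_0,s,F)$ is triangular and preserves volume. In the new variables the flow leaves $F$ fixed. Its Jacobian in $(y_0,s)$ therefore equals its full Jacobian, and Liouville's formula gives the second bound. ∎

### 3.2 Computing the escape probability at the scale of the noise

Start (1) from $z$ at time $t$, and stop at the first later integer time in $N\cup N'$. Let $q(t,z)$ be the probability of ending in $N'$, and $h(t,z)$ the probability of an exit by then.

Take sequences $\sigma\to0$, $t_\sigma\in[0,1]$ and $z_\sigma$ in a ball $D$, and count time from $t_\sigma$. After passing to a subsequence, $(t_\sigma,z_\sigma)$ converges and $D\Phi_{0,t}(z_\sigma)\to J_t$. We may also assume that the indicators of
$$C^\sigma=\{v: z_\sigma+\sigma v\in C_{t_\sigma}\}$$
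converge weak-$*$ in $L^\infty(\mathbb R^d)$ to a function $g$ with values in $[0,1]$.

**Proposition 3.** *Along a further subsequence there is an orthogonal projection $\Pi$ such that $g=g\circ\Pi$, for a suitable version of $g$, and $|\Pi J_t^{-1}|\le Ke^{-ct}$. The constants depend only on $D$. With $M_t=\int_0^t\Pi J_s^{-1}dW_s$,*
$$q(t_\sigma,z_\sigma)\to E\,g(M_\infty), \tag{6}$$
*and for every countable set $\mathcal T\subset(0,\infty)$,*
$$\liminf h(t_\sigma,z_\sigma)\ge P\big(g(M_t)>0\text{ for some }t\in\mathcal T\big). \tag{7}$$

*Proof.* Define $Y_t^\sigma$ by $Z_t=\Phi_{0,t}(z_\sigma+\sigma Y^\sigma_t)$, and let $Y_t=\int_0^tJ_s^{-1}dW_s$. The process $(Z_t-\Phi_{0,t}z_\sigma)/\sigma$ has unit noise, and its drift converges locally uniformly to the linearized drift. By Girsanov's theorem it converges in total variation on bounded time intervals. The change of variables to $Y_t^\sigma$ converges in $C^1_{loc}$. Hence, for distinct positive times,
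$$(Y^\sigma_{t_1},\dots,Y^\sigma_{t_r})\to(Y_{t_1},\dots,Y_{t_r})\quad\text{in total variation}. \tag{8}$$

*Step 1: a fixed noise.* We apply Lemma 2 from time $1$ on, with $n=\lceil\log^2\sigma\rceil$. Fix a sequence $w=(w_k)$ with $\|w_k\|_\infty=O(1+k)$, viewed as one path on $[1,\infty)$. Let $v$ have a continuous compactly supported density $\chi$. Let $s$ be independent of $v$ and uniform on $[-\sigma^{1/2},\sigma^{1/2}]^n$. Put $y_0=\Phi_{0,1}(z_\sigma+\sigma v)$ and write $x_0=\Phi_{0,1}(z_\sigma+\sigma v')$.

For fixed $k$, the vector $e_k/\sigma$ converges to the linear response to $w_k$. The blocks $G_{0k}$ computed on the free orbit of $z_\sigma$ converge along a subsequence. All the sequences that occur in (5) approach this orbit on bounded ranges of indices. By the resolvent identity and the exponential decay of $H^{-1}$, their blocks $G_{0k}$ have the same limits. So (4) and (5) give, uniformly in $(v,s)$,
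$$v'-v\to L(w)=\int_1^\infty\Gamma_t\,dw_t,\qquad|\Gamma_t|\le Ke^{-ct},$$
where $\Gamma$ is piecewise smooth and does not depend on $w$.

By (3), the Jacobian tends to $1$, and $s'$ lies in a cube whose volume is $1+o(1)$ times that of the cube of $s$. By injectivity, the density of $v'$ is at most $\chi(\cdot-L(w))+o(1)$, with bounded support. Both densities have mass one, so the density of $v'$ converges in $L^1$ to $\chi(\cdot-L(w))$.

Since $e^{-cn}=o(\sigma^d)$, Lemma 1(a) shows that, with probability tending to one, $x_n$ is close to an attractor. By (3), $y_n$ is close to the same attractor. Thus
$$P(y_n\text{ is close to an attractor other than }A)\to\int\chi(v)\,g(v+L(w))\,dv. \tag{9}$$
By approximation, this holds for every probability density $\chi$.

*Step 2: the projection.* Suppose that $w$ is constant after a finite time. After that time the noisy orbit is the free orbit of a point $z_\sigma+\sigma v''$. Here $v''\to v+\int_1^\infty J_t^{-1}dw_t$ in $C^1_{loc}$ as a function of $v$, uniformly in $s$. So (9) also holds with this translation in place of $L(w)$.

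It follows that $g$ is invariant under translation by every vector $\int_1^\infty(J_t^{-1}-\Gamma_t)\,dw_t$. These vectors form a linear space. Let $\Pi$ project onto its orthogonal complement. Then $g=g\circ\Pi$, and $\Pi J_t^{-1}=\Pi\Gamma_t$ for almost every $t>1$, which gives the exponential bound.

*Step 3: escape.* Brownian paths almost surely satisfy the growth condition of Step 1. Take $v=Y_1^\sigma$, use (8), and integrate (9) over $w$. Up to time $n+3$, the sets $N$ and $N'$ trap the process with probability tending to one. Hence $q\to E\,g(Y_1+L(W))=E\,g(M_\infty)$.

*Step 4: exit.* The functions $\prod_i(1-\mathbf 1_{C^\sigma}(v_i))$ converge weak-$*$ to $\prod_i(1-g(v_i))$. A visit to $N$ followed by an exit within a bounded time has vanishing probability. So (8) gives
$$\liminf h\ge1-E\prod_i\big(1-g(M_{t_i})\big).$$
The map $t\mapsto g(M_t)$ is continuous in probability for $t>0$, as one sees by approximating $g$ with continuous functions. Replace each $t_i$ by $l$ distinct times that tend to it, and then let $l\to\infty$. This gives (7) for finite sets, and hence for countable ones. ∎

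Since the sequences were arbitrary, Steps 1 and 3 also show that, for every neighborhood $\mathcal O$ of the attractors,
$$\inf_{z\in D}P_z(Z_{n+3}\in\mathcal O)\to1,\qquad n=\lceil\log^2\sigma\rceil. \tag{10}$$

### 3.3 A reflection inequality for arbitrary sets

**Lemma 4.** *Given $d,c,K,\varepsilon$, there is $\eta\in(0,\frac12)$ with the following property. Let $M_t=\int_0^t\Gamma_s\,dW_s$ take values in $\mathbb R^{d'}$, with $1\le d'\le d$, where $\Gamma$ is deterministic and*
$$ce^{-Kt}|p|\le|\Gamma_t^Tp|\le Ke^{-ct}|p|.$$
*If $P(M_\infty\in E)=\eta$ for a Borel set $E$, then there is a countable set $\mathcal T\subset(0,\infty)$ with*
$$P(M_t\in E\text{ for some }t\in\mathcal T)\ge(2-\varepsilon)\eta.$$

For a half-space, this is the reflection principle. In the proof, the number two appears as a constant of the Pickands–Piterbarg type [19].

*Proof.* After a linear change of variables, $M_\infty$ has the standard Gaussian law $\nu$. The covariance $\Sigma_t$ of $M_t$ then satisfies
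$$\|I-\Sigma_t\|\le Ke^{-ct},\qquad p\cdot(I-\Sigma_t)p\ge ce^{-Kt}|p|^2. \tag{11}$$

*Far from the origin.* We construct a random time $t^*$ such that $M_{t^*}$ has almost twice the density of $\nu$ at infinity.

Let $X_v$ be a Brownian motion with drift $-1$. Its supremum is exponential with rate $2$, so $Ee^{\sup X}=2$. Choose $0<v_1<\dots<v_r$ such that $S=E\exp(\max_jX_{v_j})\ge2-\varepsilon$. The Cameron–Martin formula gives
$$S=\sum_je^{-v_j/2}\pi_j.$$
Here $\pi_j$ is the probability that the maximum over the grid occurs at $v_j$, for a Brownian motion with drift $0$ on $[0,v_j]$ and drift $-1$ afterwards.

Tile the space by unit cubes. For a cube whose center $p$ is large, define $t_j$ by $p\cdot(I-\Sigma_{t_j})p=v_j$. When $M_\infty$ lies in this cube, let $t^*$ be the $t_j$ that maximizes $p\cdot M_{t_j}$. For the remaining cubes put $t^*=1$.

Let $|p|\to\infty$. By (11), $t_j\to\infty$, and so
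$$\|I-\Sigma_{t_j}\|\to0,\qquad|(I-\Sigma_{t_j})p|^2\le v_j\|I-\Sigma_{t_j}\|\to0.$$
Take $x$ in the cube, at distance at least a fixed $\delta$ from its faces. The density of $M_{t_j}$ at $x$ is then $e^{-v_j/2}+o(1)$ times that of $\nu$.

Now condition on $M_{t_j}=x$. The later increments keep their law. In particular, $M_\infty$ lies in the same cube with probability $1-o(1)$. For an earlier time $t_i$, put $\Delta=\Sigma_{t_j}-\Sigma_{t_i}$. The variable $p\cdot(M_{t_i}-M_{t_j})$ has conditional mean
$$-p\cdot\Delta\Sigma_{t_j}^{-1}x=-(v_i-v_j)+o(1).$$
The conditioning changes the covariances of these variables by $o(1)$, because $|\Delta p|\to0$. So $t^*=t_j$ with conditional probability $\pi_j+o(1)$. Summing over $j$, the density of $M_{t^*}$ at $x$ is at least $S-o(1)$ times that of $\nu$.

To deal with the faces, choose the tiling independently among its $l$ translates by multiples of $(1,\dots,1)/l$. A given point is within $1/(3l)$ of a face for at most $d$ of them. For $l$ large we obtain a radius $R$ and a countably valued time $t^*$ such that
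$$P(M_{t^*}\in E)\ge(2-2\varepsilon)\,\nu(E\cap\{|x|\ge R\}). \tag{12}$$

*Near the origin.* Put $E_0=E\cap\{|x|<R\}$. If $\nu(E_0)\le\varepsilon\eta$, then (12) gives the lower bound $(2-4\varepsilon)\eta$.

Otherwise, take $l'$ equally spaced times in $[\frac12,1]$. At each of them, $P(M_t\in E_0)\ge c_R\varepsilon\eta$. Given the past at one of these times, the probability of being in $E_0$ at a later one is at most $K_{l',R}\,\eta$, since the increments have bounded densities. By Bonferroni's inequality, the probability of at least one visit is at least
$$l'c_R\varepsilon\eta\,(1-l'K_{l',R}\,\eta).$$
Choose $l'$ large and then $\eta$ small, so that this exceeds $2\eta$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

**Corollary 5.** *For each ball $D$ and $\varepsilon>0$ there is $\eta\in(0,\frac12)$ such that, for small $\sigma$ and $z\in D$,*
$$q(t,z)=\eta\quad\Longrightarrow\quad h(t,z)\ge(2-2\varepsilon)\eta.$$

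*Proof.* Take $\eta$ from Lemma 4 and apply Proposition 3 to a sequence of counterexamples. If $\Pi=0$, then $g\equiv\eta$ and $h\to1$, a contradiction.

Otherwise, $\Pi J_t^{-1}$ satisfies the hypotheses of Lemma 4 on the range of $\Pi$. The lower bound holds because $|J_t|\le e^{Kt}$. By (6), the set $\{g>0\}$ contains a Borel set $E$ with $P(M_\infty\in E)=\eta$. Lemma 4 and (7) give $\liminf h\ge(2-\varepsilon)\eta$, again a contradiction. ∎

## 4 Multiple returns and the mean escape time

### 4.1 Decomposition into cycles

Let $\kappa_{exit}$ and $\kappa_{esc}$ be the indices of the first cycle with an exit and of the first cycle ending in $N'$. For $z\in N$, put
$$p_z=P_z(\kappa_{esc}=\kappa_{exit}).$$

**Lemma 6.** *There is $K_0$ such that $E_z\kappa_{esc}\le e^{K_0/\sigma^2}$ on $N$. For each $K_1$ there is a ball that a cycle leaves with probability at most $e^{-K_1/\sigma^2}$. Finally,*
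$$\inf_Np_z-o(1)\le1/\rho_\sigma\le\sup_Np_z+o(1). \tag{13}$$

*Proof.* From $N$, the process can follow a straight path to the interior of $N'$ in unit time. This has probability at least $e^{-K_0/\sigma^2}$, which gives the first claim.

By (A1), the return times to a fixed large ball have exponential moments. Together with (10), this bounds the second moment of the duration of a cycle by a power of $\log(1/\sigma)$. For small $c$, the generator applied to $e^{c|z|^2/\sigma^2}$ is at most $e^{K/\sigma^2}$. Optional stopping then gives the second claim.

A cycle lasts more than one unit with probability at most $e^{-c/\sigma^2}$. Its mean duration is therefore $1+o(1)$, uniformly on $N$. Summing over cycles gives $E\tau=(1+o(1))E\kappa$, for both exit and escape.

Drive two solutions from $z,z'\in N$ by the same noise up to time $n=\lceil\log^2\sigma\rceil$. With probability $1-o(1)$ they do not exit, they are in $N$ at integer times, and they end at distance at most $e^{-cn}=o(\sigma)$. By Girsanov's theorem they can then be coupled to meet in one more unit of time, with probability $1-o(1)$.

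Let $T=\sup_NE_z\kappa_{exit}$, so that $T\ge e^{c/\sigma^2}$. The coupling gives $|E_z\kappa_{exit}-E_{z'}\kappa_{exit}|\le o(1)(n+2+T)$. Hence $E_z\kappa_{exit}=(1+o(1))T$ uniformly on $N$. By the Markov property,
$$(1-p_z)\inf_NE\kappa_{esc}\le E_z\kappa_{esc}-E_z\kappa_{exit}\le(1-p_z)\sup_NE\kappa_{esc}.$$
Taking the infimum and the supremum over $z$ gives (13). ∎

### 4.2 Proof of Theorem 1

Choose a ball $D$ as in Lemma 6, with $K_1=K_0+1$, and then $\eta$ as in Corollary 5. Consider one cycle. The conditional probability $\mathcal Q_t$ that it ends in $N'$ is a continuous martingale with $\mathcal Q_0=o(1)$. Until the cycle ends, it equals $q(t,Z_t)$.

Let $\theta$ be the first time at which $\mathcal Q_t=\eta$, or $Z_t\in C_t$, or the cycle ends. There are three cases.

1. An exit occurs at $\theta$. Its conditional probability is $1\ge2\mathcal Q_\theta$.
2. The cycle ends without an exit. Then $\mathcal Q_\theta=0$.
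3. Otherwise $q(\theta,Z_\theta)=\eta$. If $Z_\theta\in D$, Corollary 5 shows that an exit follows with probability at least $(2-2\varepsilon)\mathcal Q_\theta$.

Optional stopping gives, for a cycle from any point of $N$,
$$P(\text{escape})\le\frac{P(\text{exit})}{2-2\varepsilon}+e^{-K_1/\sigma^2}.$$
Sum this over the cycles up to $\kappa_{exit}$. The exit probabilities add up to one, and so
$$p_z\le\frac1{2-2\varepsilon}+e^{-K_1/\sigma^2}E_z\kappa_{exit}=\frac1{2-2\varepsilon}+o(1).$$
Thus $\limsup\sup_Np_z\le\frac12$. The theorem follows from (13) and from $P_A(\mathcal R\ge k)\ge(1-\sup_Np_z)^k$. ∎

## 5 Characterization of the escape probability for one unstable direction

We now work in the map case and assume (A4).

### 5.1 The steps of an exit

An *$\varepsilon$-path* with control $u$ is a continuous path in a fixed large ball such that
$$\Big|z_t-z_s-\int_s^t(b+u)\Big|\le\varepsilon\qquad\text{for }|t-s|\le1.$$
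While it stays near the orbit $A_t$ of $A$, linear stability gives
$$|z_t-A_t|\le K\big(e^{-c(t-s)}|z_s-A_s|+\|u\|_{L^2(s,t)}+\varepsilon\big). \tag{14}$$

An instanton minimizes the action under compactly supported variations. Its control therefore solves $\dot u=-Db^Tu$, and never vanishes because $V>0$. It follows that an instanton stays in $B_t$ at all times. It also follows that no path from $A$ reaches $C_t$ with action at most $V$, since its free continuation would be an instanton.

Consider $\varepsilon_j$-paths, with $\varepsilon_j\to0$ and action at most $V+\varepsilon_j$, that start within $\varepsilon_j$ of $A$ and stop at their first exit. Shift time by integers so that they first leave a small neighborhood of the orbit of $A$ during $[0,1]$. A subsequence converges locally uniformly to a controlled path of action at most $V$. By (14), this path comes from the orbit of $A$. It cannot end in finite time, so it approaches a basic set.

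Suppose that this basic set were $A$. By (14), a fixed positive action would have been spent. We could repeat the argument on the remaining parts of the paths, at most finitely often. We would obtain a path of action less than $V$ that reaches or approaches $C$, contrary to the definition of $V$. So *the limit is an instanton*. In particular, instantons exist.

**Lemma 7.** *Every instanton converges to one of finitely many periodic orbits $\gamma$. Near $\gamma$, the side of $W^s_{loc}(\gamma)$ containing the instanton lies in the basin. So does the branch of $W^u(\gamma)$ on that side.*

The argument adapts the description of boundary points of basic sets by Newhouse and Palis [20].

*Proof.* The instanton $\bar Z$ is asymptotic to the orbit $x_t$ of a point in a basic set $\Lambda\subset C$. The local stable manifolds of points of $\Lambda$ are hypersurfaces contained in $C$, and $\bar Z$ never meets them. So $\bar Z$ eventually stays on one side of $W^s_{loc}(x_t)$. Let $I_k$ be the open unstable arc of small fixed length $\delta$ that starts at $x_k$ on that side.

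We claim that $I_k\cap\Lambda=\emptyset$ for large $k$. Fix a time $j$ after which $|\bar Z_t-x_t|$ is much smaller than $\delta$. Suppose that $y\in I_k\cap\Lambda$ with $k$ large. The stable leaf of $f^{j-k}y$ then passes between $\bar Z_j$ and the leaf of $x_j$. Under the flow, the two leaves separate to a distance of order $\delta$. At that time $\bar Z$ lies between them, so it has crossed one of them. This is a contradiction.

Take two nearby points of $\Lambda$ that have such free arcs on the same side. They lie on the same local stable leaf, since otherwise the local product structure would give a point of $\Lambda$ in one of the arcs. By compactness, all points with a free arc of length $\delta/2$ lie on finitely many local leaves. So $x_k$ returns infinitely often to one leaf, and contraction along this leaf gives a periodic orbit $\gamma$ that attracts $x_t$. This orbit also has a free arc. There are finitely many such orbits, because a stable leaf contains at most one periodic point.

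Suppose that the unstable branch on the side of $\bar Z$ contained a point of $C$. The stable manifold of this point lies in $C$ and is transverse to the branch. By the inclination lemma, its preimages contain hypersurfaces that accumulate on $W^s_{loc}(\gamma)$ from that side. The same crossing argument gives a contradiction. So the branch lies in $B$. Every point close to $\gamma$ on that side later passes close to a compact arc of the branch, and thus lies in the basin as well. ∎

We call this side and this branch *inner*.

**Lemma 8.** *Fix $\delta>0$. With probability tending to one, uniformly over starting points in $N$, the last portion of the trajectory before $\tau_{exit}$ stays within $\delta$ of an instanton. This portion starts within $\delta$ of $A$ and ends within $\delta$ of the gate.*

*Proof.* We first show that, for small $\varepsilon$, the conclusion holds for all the $\varepsilon$-paths considered above. A sequence of counterexamples would converge locally to an instanton. Since the instanton has action $V$, the action left after arriving near the gate would tend to zero. If the paths then left the gate before exiting, they would follow the inner branch back to $A$. By (14) they could never exit, a contradiction.

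Next we approximate the noise. On each unit interval, take $u=0$ if $\sigma W$ oscillates by at most $\varepsilon/4$. Otherwise let $u$ be the derivative of the piecewise linear interpolation of $\sigma W$ on a fixed fine mesh. The mesh can be chosen so that the interpolation error exceeds $\varepsilon/4$ with probability at most $e^{-(V+1)/\sigma^2}$.

The actions $\mathcal I$ on different unit intervals are independent. Each equals $\sigma^2/2$ times a chi-square variable, multiplied by the indicator of an event of exponentially small probability. By Hölder's inequality, $Ee^{\lambda\mathcal I/\sigma^2}\le1+e^{-c/\sigma^2}$ for each $\lambda<1$. By Chebyshev's inequality, on a window of length $\sigma^{-4}$ the trajectory is an $\varepsilon$-path of action at most $V+\varepsilon$, as long as it stays in the large ball. The exceptional event has probability at most $e^{-(V+\varepsilon/2)/\sigma^2}$.

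By (10), a trajectory in the ball spends half a window without exiting or coming within $\varepsilon$ of $A$ with probability at most $2^{-\sigma^{-3}}$.

Finally, a controlled path can follow an instanton and cross $W^s_{loc}(\gamma)$ in finite time with action arbitrarily close to $V$. By the large deviation lower bound [1] and Lemma 6, with probability tending to one we have
$$\sigma^{-4}\le\tau_{exit}\le e^{(V+\varepsilon/4)/\sigma^2},$$
and the trajectory stays in the large ball until then. A union bound over the windows completes the proof. ∎

### 5.2 A boundary-layer coordinate at the gate

We use the coordinate of classical boundary-layer theory [2], constructed as in [21].

Consider the Hamiltonian $b\cdot\pi+\frac12|\pi|^2$ near its hyperbolic periodic orbit $(\gamma,0)$. Let $\ell_t$ span the decaying solutions of $\dot\ell=-Db^T\ell$ along $\gamma$. A decaying solution $(\delta z,\delta\pi)$ of the linearized Hamiltonian system has $\delta\pi$ proportional to $\ell$, and $\frac d{dt}(\ell\cdot\delta z)=\ell\cdot\delta\pi$. Therefore
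$$\delta\pi_t=-\frac{\ell_t\,(\ell_t\cdot\delta z_t)}{\int_t^\infty|\ell|^2}.$$

The stable manifold of $(\gamma,0)$ is Lagrangian, so it is a graph $\pi=-\nabla U(t,z)$, with $U$ smooth, $m$-periodic and zero on $\gamma$. It contains $W^s_{loc}(\gamma)\times\{0\}$. Hence $U$ vanishes to exactly second order on $W^s_{loc}(\gamma)$, and $U=\varphi^2/2$ with $\varphi$ smooth and $\nabla\varphi\ne0$. We take $\varphi<0$ on the inner side. The Hamilton–Jacobi equation becomes
$$\partial_t\varphi+b\cdot\nabla\varphi=\tfrac12|\nabla\varphi|^2\varphi. \tag{15}$$
The orbit $\gamma$ attracts exponentially for the field $b^*=b-\varphi\nabla\varphi$. Near $\gamma$, exit from the inner side occurs exactly when $\varphi=0$.

For a path $z$, define the clock $\mathcal A_t=\int_0^t|\nabla\varphi(s,z_s)|^2ds$. Let $\lambda(t)$ be the value of $e^{\mathcal A_t/2}$ along $\gamma$. Differentiating (15) shows that $\nabla\varphi(t,\gamma_t)/\lambda(t)$ solves the adjoint equation, so $\lambda(km)=\mu^k$. We normalize $\Upsilon$ by $\nabla\varphi(0,\gamma_0)\cdot\Upsilon'(0)=1$.

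### 5.3 Escape probability from an exit point

**Lemma 9.** *Suppose that $\varphi(\theta,z)=0$ and $|z-\gamma_\theta|\le\delta$. Then $q(\theta,z)-Q_\gamma(\sigma/\lambda(\theta))$ tends to zero, uniformly in $(\theta,z)$, as $\sigma\to0$ and then $\delta\to0$.*

*Proof.* By (15) and Itô's formula, until $|\varphi|=\delta$,
$$e^{-(\mathcal A_t-\mathcal A_\theta)/2}\varphi(t,Z_t)=\sigma\beta\big(1-e^{-(\mathcal A_t-\mathcal A_\theta)}\big)+O(\sigma^2),$$
where $\beta$ is a Brownian motion. Put $\mathcal N=\beta(1)$. After a time that is bounded in probability, $|\varphi|$ grows exponentially. It reaches $\delta$ in a time of order $\log(1/\sigma)$, and $\int|\varphi|\,dt\le K\delta+o(1)$.

Since $b=b^*+\varphi\nabla\varphi$, with probability tending to one we have
$$|Z_t-\gamma_t|\le K\Big(\delta e^{-c(t-\theta)}+\int_\theta^te^{-c(t-s)}|\varphi|\,ds+\sigma^{3/4}\Big).$$
So the path stays near $\gamma$, and $\int|Z_t-\gamma_t|\,dt\le K\delta+o(1)$. It follows that
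$$e^{(\mathcal A_t-\mathcal A_\theta)/2}=(1+O(\delta)+o(1))\,\lambda(t)/\lambda(\theta).$$

Let $km$ be the last multiple of $m$ before $|\varphi|=\delta$. The time spent near $\gamma$ tends to infinity, so $Z_{km}$ is at distance $o(1)$ from the unstable curve. Its coordinate on that curve is of order $\delta$ and equals
$$\mu^k\,\frac{\sigma\mathcal N}{\lambda(\theta)}\,(1+O(\delta)+o(1)).$$

The set $\mathcal Z=\{\xi\ne0:\Upsilon(\xi)\notin B\cup B'\}$ is closed in $\mathbb R\setminus\{0\}$ and invariant under multiplication by $\mu$. It has zero length. Indeed, the unstable curve is transverse to all stable manifolds. By absolute continuity, positive length would give positive volume to the stable set of a non-attracting basic set, contrary to Lemma 1(a).

The variable $\log|\mathcal N|$ has a bounded density modulo $\log\mu$. The probability that the relative error $O(\delta)$ brings the coordinate close to $\mathcal Z$ therefore tends to zero with $\delta$. Away from $\mathcal Z$, the process follows the free orbit to its attractor. ∎

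Lemmas 7–9 and (13) prove Theorem 2(i).

### 5.4 Distribution of the exit phase

Assume now that the instanton $\bar Z$ is unique. Shift it by a multiple of $m$ so that it is close to $\gamma$ for $t\ge0$. This multiplies $a$ by a power of $\mu$ and leaves (2) unchanged.

Along any controlled path near $\gamma$,
$$\tfrac12|u|^2+\frac{dU}{dt}=\tfrac12|u+\nabla U|^2.$$
So $\bar u=-\nabla U$ for $t\ge0$, and $\bar Z$ follows $b^*$.

Let $O$ be a small ball about $\bar Z_0$. For $\zeta\in O$, let $z^\zeta$ be the orbit of $b^*$ from $\zeta$, and put $\varphi_0=\varphi(0,\zeta)<0$. Along this orbit $\varphi=\varphi_0e^{-\mathcal A_t/2}$, so the orbit stays away from $O$ at later integer times. Since it converges exponentially to $\gamma$, the limit
$$a(\zeta)=\lim_{t\to\infty}|\varphi_0|\,\lambda(t)\,e^{-\mathcal A_t/2}$$
exists, is positive, and is continuous in $\zeta$. From $\bar u=-\varphi\nabla\varphi$ we get $a(\bar Z_0)=a$.

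Start (1) at $\zeta\in O$, and let $\theta$ be the first zero of $\varphi$. Let $\mathcal E$ be the event that $\theta$ occurs before the process leaves the neighborhood of $\gamma$ or returns to $O$ at an integer time.

**Lemma 10.** *Conditionally on $\mathcal E$, and uniformly in $\zeta\in O$, we have $Z_\theta-\gamma_\theta\to0$ in probability. Moreover $a(\zeta)/(\sigma\lambda(\theta))$ converges in law to a variable $R$ with density $re^{-r^2/2}$ on $(0,\infty)$.*

This is a version of the Gumbel law for conditioned exit times [9, 22].

*Proof.* Let $P^*$ be the law of the diffusion with drift $b^*$. By (15) and Girsanov's theorem, on $\mathcal E$ and up to time $\theta$,
$$\frac{dP}{dP^*}=e^{-U(0,\zeta)/\sigma^2}\exp\Big(-\frac{\mathcal A_\theta}2-\frac12\int_0^\theta\varphi\,\Delta\varphi\,dt\Big). \tag{16}$$
The last factor is at most $e^{-c\theta}$, and we shall see that its mean is of order $\sigma$. We may therefore discard the event $\theta>\sigma^{-1/2}$. We may also assume that $|Z_t-z_t^\zeta|\le\sigma^{3/4}$ for $t\le\sigma^{-1/2}$, since under $P^*$ this fails with probability smaller than any power of $\sigma$.

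On the remaining event, $\mathcal E$ holds, $\theta\to\infty$ and $Z_\theta-\gamma_\theta\to0$. The integral in (16) converges uniformly to a constant that depends on $\zeta$. Also
$$\frac{a(\zeta)}{\sigma\lambda(\theta)}=(1+o(1))R_\sigma,\qquad R_\sigma=\frac{|\varphi_0|e^{-\mathcal A_\theta/2}}\sigma.$$

Under $P^*$, Itô's formula gives, for a Brownian motion $\beta$,
$$e^{\mathcal A_t/2}\varphi(t,Z_t)=\varphi_0+\sigma\beta(e^{\mathcal A_t}-1)+O(\sigma^2e^{\mathcal A_t/2}).$$
The event $R_\sigma\ge r$ means that this expression reaches zero before $e^{\mathcal A_t}=\varphi_0^2/(\sigma r)^2$. By the reflection principle, $R_\sigma$ converges in law to $|\mathcal N|$, with uniformly Gaussian tails.

By (16), conditioning on $\mathcal E$ under $P$ weights this law by $(1+o(1))R_\sigma$. This gives the density $re^{-r^2/2}$. ∎

*Proof of Theorem 2(ii).* For each integer $j$, consider the event that $\tau_{exit}>j$, that $Z_j\in O$, and that $\mathcal E$ occurs from time $j$ on. These events are disjoint. By Lemma 8, their union has probability tending to one.

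Apply the Markov property at time $j$, then Lemmas 10 and 9, and finally shrink $O$. Since $Q_\gamma(r)$ is uniformly continuous in $\log r$, we obtain, uniformly for $z\in N$,
$$p_z=P\big(\Upsilon(\sigma^2R\mathcal N/a)\notin B\big)+o(1),$$
with $R$ and $\mathcal N$ independent. Their product has characteristic function $(1+t^2)^{-1}$, and hence density $\frac12e^{-|s|}$. The inner branch lies in $B$, so $p_z=p(\sigma)+o(1)$. Formula (2) follows from (13), and the law of $\mathcal R$ follows from the Markov property. ∎

The function $p$ is continuous and periodic in $\log\sigma$. If the outer branch meets both $B$ and $B'$, then $0<p<\frac12$. In that case $p$ is not constant. Otherwise, by uniqueness of Laplace transforms, the indicator in (2) would be constant almost everywhere.

## 6 Applications and concluding remarks

### 6.1 Boundaries carried by a chaotic saddle

We prove Theorem 3(i). Let $\Lambda$ be the basic set that meets $\partial B$. Then $\partial B\subset W^s(\Lambda)$, (A4) holds, and all the gates lie in $\Lambda$.

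A gate $\gamma$ has transverse homoclinic points, because $\Lambda$ is infinite. They belong to $C$, so they lie on the outer branch. This branch therefore crosses $W^s(\gamma)$ to the inner side, and it meets $B$.

Suppose that the outer branch does not meet $B'$. Since $\mathcal Z$ has zero length, $W^u(\gamma)\subset\overline B$. By density, $W^u(\Lambda)\subset\overline B$. As there are no cycles, $W^u(\Lambda)\setminus\Lambda$ does not meet $\partial B$, so it lies in $B$. Every orbit that starts close to $\Lambda$ then belongs to $W^s(\Lambda)$ or to $B$. Hence $\overline{B'}$ does not meet $\partial B$. The nonempty closed sets $\overline B$ and $\overline{B'}$ would be disjoint, and by Lemma 1(a) they cover $\mathbb R^d$. This is impossible.

So each outer branch meets both $B$ and $B'$. The finitely many functions $Q_\gamma$ are continuous, periodic in $\log r$, and take values in $(0,\frac12)$. The bounds follow from Theorem 2(i). The absence of a limit follows from Theorem 2(ii), since $p$ is not constant. ∎

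### 6.2 Every factor from two to infinity occurs

We prove Theorem 3(ii). Choose a dissipative planar field whose nonwandering set consists of two sinks $A,A'$, two saddles $S_1,S_2$ and one source, all hyperbolic. Arrange them as follows.

- On $[-3,2]\times[-2,2]$ the field is $(x^2-1,-y)$, with $A=(-1,0)$ and $S_1=(1,0)$.
- The right unstable branch of $S_1$ runs along $y=0$ to $S_2$, through a small box where the field is $(1,0)$.
- The lower unstable branch of $S_2$ goes to $A'$. The upper one returns to $A$ around the source.

Add the forcing $(0,\chi(x,y)\,\omega(t-x))$. Here $\chi\ge0$ is supported in the box, is not identically zero on $y=0$, and is independent of $y$ near that line. The function $\omega$ is small and $1$-periodic, has only simple zeros, and is negative on a fraction $\alpha\in[0,1]$ of the period.

Beyond the box, the unstable curve of $S_1$ is the graph $y=c\,\omega(t-x)$, while the stable curve of $S_2$ is $y=0$. These curves are transverse, so (A1)–(A3) hold in the map case. The arrival time of $\Upsilon(\xi)$ in the box is $-\frac12\log\xi$ plus a constant. Hence $\Upsilon(\xi)\notin B$ for a fraction $\alpha$ of each period of $\log\xi$.

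The rectangle $[-3,1)\times[-2,2]$ lies in the basin. The least action needed to leave it is $8/3$ through $x=1$, and at least $4$ through the other sides. The instantons are thus the paths $(\tanh(t-t_0),0)$. So (A4) holds, $S_1$ is the only gate, and $\lambda(t)=e^{2t}$.

Let $\theta$ be the exit time from the rectangle. It equals $\tau_{exit}$ with probability tending to one, and it depends only on the autonomous field. By the coupling in Lemma 6, the laws of $\theta$ and $\theta+s$ are close in total variation, uniformly for $s\in[0,1]$. So $\theta$ modulo $1$ is asymptotically uniform. Lemma 9 gives $p_z\to\alpha/2$, and (13) gives $\rho_\sigma\to2/\alpha$.

To obtain a ratio without a limit, take $0<\alpha<1$ and subtract from the first component of the drift the function
$$\psi=\chi_1(x,y)\sin^2\big(\pi(t-\operatorname{artanh}x)\big).$$
Here $\chi_1\ge0$ is supported in $|x|,|y|\le\frac12$ and is positive at the origin. With $\mathsf F=1-x^2$,
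$$\tfrac12(\dot x+\mathsf F+\psi)^2\ge2\mathsf F\dot x+2\mathsf F\psi.$$
The action $8/3$ is now attained only if $y\equiv0$, $\psi\equiv0$ and $\dot x=\mathsf F$ along the path. This forces $x=\tanh(t-k)$ with $k\in\mathbb Z$. So Theorem 2(ii) applies, and $p$ is not constant. ∎

### 6.3 Concluding remarks

Hyperbolicity cannot simply be dropped from Theorem 1. Take a smooth one-dimensional double well whose potential near the barrier is $-e^{-c/|x|}$ on the side of $A$ and $-e^{-1/|x|}$ on the other side. The two parts of the barrier have effective widths in the ratio $c:1$. The explicit quadratures for mean passage times then give $\rho_\sigma\to1+1/c$, which is less than two when $c>1$.

The neuronal models of [5, 6] have a rectified drift and noise in one variable only, so they are not covered by our assumptions. Consider instead a smooth autonomous system with nondegenerate noise that satisfies (A1)–(A4), and in which the outer branch of each gate leads to another sink. Theorem 2(i) gives $\rho_\sigma\to2$. For such systems, a larger measured factor is an effect of finite noise.

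To conclude, under (A1)–(A3) the first exit leads directly to an escape with probability at most one half, asymptotically. The possible limits of the ratio of mean escape time to mean exit time are exactly the values in $[2,\infty]$.

## References

[1] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1998.

[2] B. J. Matkowsky, Z. Schuss and C. Tier, "Uniform expansion of the transition rate in Kramers' problem," *J. Stat. Phys.* 35, 1984.

[3] F. Bouchet and J. Reygner, "Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes," *Ann. Henri Poincaré* 17, 2016.

[4] B. Nectoux, "The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential," arXiv:2612.22087.

[5] L. Zonca and D. Holcman, "Exit versus escape in a stochastic dynamical system of neuronal networks explains heterogenous bursting intervals," arXiv:2010.06699.

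[6] L. Zonca and D. Holcman, "Escape from an attractor generated by recurrent exit," arXiv:2009.06745.

[7] M. V. Day, "Exit cycling for the van der Pol oscillator and quasipotential calculations," *J. Dynam. Differential Equations* 8, 1996.

[8] R. S. Maier and D. L. Stein, "Oscillatory behavior of the rate of escape through an unstable limit cycle," *Phys. Rev. Lett.* 77, 1996.

[9] N. Berglund and B. Gentz, "On the noise-induced passage through an unstable periodic orbit II: general case," *SIAM J. Math. Anal.* 46, 2014.

[10] A. N. Silchenko, S. Beri, D. G. Luchinsky and P. V. E. McClintock, "Fluctuational transitions through a fractal basin boundary," *Phys. Rev. Lett.* 91, 2003.

[11] C. Robinson, *Dynamical Systems: Stability, Symbolic Dynamics, and Chaos*, CRC Press, 1999.

[12] L. Barreira and Ya. Pesin, *Introduction to Smooth Ergodic Theory*, AMS, 2013.

[13] S. Yu. Pilyugin, *Shadowing in Dynamical Systems*, Lecture Notes in Math. 1706, Springer, 1999.

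[14] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. 470, Springer, 1975.

[15] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.* 29, 1975.

[16] R. Mañé, "Characterizations of AS diffeomorphisms," in Lecture Notes in Math. 597, Springer, 1977.

[17] J. W. Robbin, "A structural stability theorem," *Ann. of Math.* 94, 1971.

[18] J. D. Farmer and J. J. Sidorowich, "Optimal shadowing and noise reduction," *Physica D* 47, 1991.

[19] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, AMS, 1996.

[20] S. Newhouse and J. Palis, "Hyperbolic nonwandering sets on two-dimensional manifolds," in *Dynamical Systems*, Academic Press, 1973.

[21] J.-F. Bony, D. Le Peutrec and L. Michel, "Eyring–Kramers law for Fokker–Planck type differential operators," *J. Eur. Math. Soc.*

[22] F. Cérou, A. Guyader, T. Lelièvre and F. Malrieu, "On the length of one-dimensional reactive paths," arXiv:1206.0949.
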